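# A Fourth-Root Law, up to Logarithms, for Selecting Among Arbitrary Learning Machines on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ learning machines, with arbitrary architectures and training algorithms, are trained on the same $t$ examples, and that one trained network must be chosen from those examples alone. For two Gaussian problems we determine, up to logarithmic factors, the worst-case excess predictive loss of the best selection criterion. For classifying two Gaussian classes with means $\pm w$, $\|w\|\le1$, in dimension $t$, it is $\min\{1,t^{-1/4}\sqrt{\log N}\}$. For networks fixed in advance it is at most of order $t^{-1/2}\sqrt{\log N}$. We also obtain the rate in each dimension $4\le m\le t$ when $\|w\|^2\le m/t$, both for classification and for the squared error. The lower bound applies to every criterion and uses specially constructed machines. The upper bound is attained by an explicit criterion.

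## 1 INTRODUCTION

An information criterion chooses among networks trained on all the available examples, without setting any aside. Murata, Yoshizawa and Amari [1993] derived such a criterion, NIC, from the learning curves of the training loss and the predictive loss. They restricted it to hierarchical families, because a fluctuation of order $1/\sqrt t$ does not cancel between different architectures. This leaves open how well *any* criterion can compare unrelated machines.

Later work covers several special situations. If the networks are independent of the examples used to compare them, selection costs order $\sqrt{(\log N)/t}$ (see Juditsky et al. [2008]). The general guarantees for cross-validation reduce to this case, and so refer to machines trained on fewer than $t$ examples (see Arlot and Celisse [2010]). Results for the full sample use affine estimators (Bellec [2018], Peng [2026]), Lipschitz estimators (Bellec and Zhang [2021]), or approximation by linear spaces (Baraud et al. [2014]). Bellec [2018] asks whether dependence on the sample raises the price of aggregation, and proves that for affine estimators it does not.

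We show that for selection among arbitrary machines the price rises by a power of $t$. Already for two machines and two Gaussian classes in dimension $t$, the worst-case price is $t^{-1/4}$ up to logarithms. The main work is the lower bound. It rests on a prior under which the posterior probability of one bit is extremely sensitive to the noise in the sample.

## 2 STATEMENT OF THE PROBLEM

Let $\xi^t=(z_1,\dots,z_t)$ be independent examples $z_i=(x_i,y_i)$ from a distribution $P=r(x)q(y|x)$, in which both factors are unknown. Let $z_0$ be an independent test example, and let $d(z,f)$ be the pointwise loss of a network $f$. All losses are assumed to be integrable.

A *learning machine* $A$ is any measurable map from samples of size $t$ to networks. If training uses random numbers, as stochastic descent does, we draw them once and condition on them.

Given machines $A_1,\dots,A_N$ with $N\ge2$, a *criterion* is a possibly randomized map $\hat\jmath$ from $\xi^t$ to $\{1,\dots,N\}$. It may use complete knowledge of the machines and unlimited computation. Its *regret* is

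$$\mathrm E\,d(z_0,A_{\hat\jmath}(\xi^t))-\min_j\mathrm E\,d(z_0,A_j(\xi^t)).\tag{1}$$

The criterion is thus compared with the lowest of the $N$ learning curves at the same $t$.

We consider two typical problems. In both, the unknown parameter satisfies

$$w\in\mathbf R^m,\qquad \|w\|\le\rho=\sqrt{m/t},\qquad 4\le m\le t.\tag{2}$$

**Problem C (classification).** The label $y$ is uniform on $\{\pm1\}$, and $x$ given $y$ has the distribution $\mathcal N(yw,I)$. A network is a map $f:\mathbf R^m\to[-1,1]$, and it answers $+1$ with probability $(1+f(x))/2$. The loss is the error probability $(1-yf(x))/2$.

**Problem S (squared error).** There is no input, and $y=w+\eta$ with $\eta\sim\mathcal N(0,I)$. A network outputs a vector $f$ with $\|f\|\le\rho$. The loss is $\|y-f\|^2$.

Our purpose is to evaluate the minimax regret

$$R(t,m,N)=\sup_{A_1,\dots,A_N}\ \inf_{\hat\jmath}\ \sup_w\ \text{(regret)}.\tag{3}$$

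We denote it by $R_C$ and $R_S$ for the two problems. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 SELECTION PROCEDURE

We first give a criterion that applies well beyond these two problems. It needs two assumptions.

**(A1)** We can draw dummy examples from a distribution $P_0$ with $\chi^2(P_0\|P)\le\kappa$, where $\kappa>0$ is known.

**(A2)** There is a known $B>0$ with the following property. For any networks $f_j$ and any probability vector $\alpha$, put $\ell_j=d(z_0,f_j)$ and $\bar\ell=\sum_j\alpha_j\ell_j$. Then

$$\mathrm E\log\sum_j\alpha_je^{\lambda(\bar\ell-\ell_j)}\le B\lambda^2\qquad\text{for all }\lambda>0.$$

By Hoeffding's lemma, every loss in $[0,1]$ satisfies (A2) with $B=1/8$. Assumption (A1) holds, for instance, when unlabelled inputs are available and the labels are noisy in the sense that $q(y|x)\ge\nu(y)/(1+\kappa)$ for a known distribution $\nu$.

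The criterion combines the shuffling of a dummy into a sample (see Axelrod et al. [2022]) with the fixed-share update of Herbster and Warmuth [1998]. Put

$$\sigma=\sqrt{\kappa/t},\qquad H=\lceil1/\sigma\rceil,\qquad\lambda=2\sqrt{\sigma(\log N)/B}.$$

**Definition 1 (Replacement Plan)** *A state is a list $\zeta=(z_0;z_1,\dots,z_t)$. One step overwrites position $0$ by a dummy, and then exchanges position $0$ with a position chosen uniformly from $\{0,\dots,t\}$. Starting from $\zeta_0=(z_0;\xi^t)$, this gives a Markov chain $\zeta_0,\zeta_1,\dots$.*

The test example is overwritten in the first step, so $\zeta_1,\zeta_2,\dots$ can be generated from $\xi^t$ and the dummies.

For a state $\zeta$, let $\ell_j(\zeta)$ be the loss at position $0$ of the machine $A_j$ trained on the other positions. Define an update of probability vectors by

$$U_\zeta(\alpha)_j=\frac{\alpha_j'+\sigma/N}{1+\sigma},\qquad \alpha'_j=\frac{\alpha_je^{-\lambda\ell_j(\zeta)}}{\sum_i\alpha_ie^{-\lambda\ell_i(\zeta)}}.\tag{4}$$

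Let $\alpha^{(0)}$ be uniform, and let $\alpha^{(k)}=U_{\zeta_1}\circ\cdots\circ U_{\zeta_k}(\alpha^{(0)})$. The criterion draws $k$ uniformly from $\{0,\dots,H-1\}$ and then draws $\hat\jmath$ from $\alpha^{(k)}$.

**Theorem 1** *Under (A1) and (A2), for arbitrary machines, the regret of this criterion is at most*

$$4\sqrt{B\log N}\,(\kappa/t)^{1/4}.\tag{5}$$

**Proof.** The state $\zeta_1$ consists of $t$ true examples and one dummy in a uniform position. Its density relative to the distribution of $\zeta_0$ is therefore

$$g(\zeta)=\frac1{t+1}\sum_{i=0}^t\frac{dP_0}{dP}(z_i).$$

Writing $g=g(\zeta_0)$, we have $\mathrm Eg=1$ and $\mathrm E(g-1)^2\le\sigma^2$. Hence $\mathrm E(g-1)_+\le\sigma/2$.

Fix $j$, and let $F_k=-\log\alpha_j^{(k)}$. This is a bounded nonnegative function of $(\zeta_1,\dots,\zeta_k)$. Let $F_k^0$ be the same function of $(\zeta_0,\dots,\zeta_{k-1})$. The Markov property gives

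$$\mathrm EF_k=\mathrm E[gF_k^0].\tag{6}$$

Apply (4) with $\zeta=\zeta_0$ and $\alpha=\alpha^{(k)}$. The updated weight of $j$ is $e^{-F_{k+1}^0}$. Solving for $\alpha_j'$ and using $\log(1+u)\le u$, we get

$$\log\alpha'_j\le-F^0_{k+1}+\sigma-\frac\sigma Ne^{F^0_{k+1}}.$$

We also have the identity

$$\lambda(\bar\ell-\ell_j)=\log\frac{\alpha_j'}{\alpha_j}+\log\sum_i\alpha_ie^{\lambda(\bar\ell-\ell_i)}.$$

The vector $\alpha^{(k)}$ and the networks $A_i(\xi^t)$ are independent of $z_0$, so (A2) applies to the last term. Together with (6), this yields

$$\lambda\,\mathrm E(\bar\ell-\ell_j)\le B\lambda^2+\sigma+\mathrm EF_k-\mathrm EF_{k+1}+\mathrm E\Big[(g-1)F^0_{k+1}-\frac\sigma Ne^{F^0_{k+1}}\Big].\tag{7}$$

For $a\ge0$, maximization over $F$ gives

$$aF-\frac\sigma Ne^F\le a\log\frac{aN}{e\sigma}\le a\log N+\frac{a^2}{e^2\sigma}.$$

Taking $a=(g-1)_+$ bounds the last term of (7) by $(\sigma/2)\log N+\sigma/e^2$.

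Now average (7) over $k$. The differences $\mathrm EF_k-\mathrm EF_{k+1}$ telescope and contribute at most $(\log N)/H\le\sigma\log N$. The averaged right side is thus at most $B\lambda^2+4\sigma\log N$. Division by $\lambda$ gives (5). ∎

## 4 SENSITIVE POSTERIOR PROBABILITIES

For the lower bound we need a prior under which a little side information moves the posterior mean a long way. We construct it by recursion.

**Definition 2** *A code of length $n$ is a random triple $(\Gamma,b,v)$. Here $\Gamma$ is a public table with finitely many possible values, $b$ is a uniform sign independent of $\Gamma$, and $v\in\{\pm1\}^n$. For independent standard normal vectors $Z,Z'$ and an angle $\phi\in(0,1]$, put*

$$O=(\Gamma,\ v+Z),\qquad O'=(\Gamma,\ v+Z\cos\phi+Z'\sin\phi).$$

*Let $p(\pm1|O)$ be the posterior probabilities of $b$, and write $p=p(+1|O)$ and $p'=p(+1|O')$. The sensitivity of the code is $\mathrm E(p-p')^2$.*

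Note that $(b,O,O')$ and $(b,O',O)$ have the same distribution.

We concatenate codes as follows (see Forney [1966], and Wyner [1975] for the grouping of words). Draw a table of independent uniform words in $\{\pm1\}^s$, arranged in groups of $M$ words. Choose a group $J$ uniformly, and choose a word $a=(a_1,\dots,a_s)$ uniformly from that group. Encode each $a_k$ by an independent copy of the given code, conditioned on $b=a_k$. The new vector is $(v_1,\dots,v_s)$, and all the tables are public.

For a word $e$, define

$$\Lambda(e)=\prod_{k=1}^s2p(e_k|O_k),$$

and define $\Lambda'(e)$ likewise from the $O'_k$. We use four facts, which are familiar from random coding (see Shannon [1957]).

1. The triples $(a_k,O_k,O'_k)$ are independent copies of $(b,O,O')$. The unsent words are independent, uniform, and independent of these triples.
2. The posterior probability of an entry $e$ of the table is proportional to $\Lambda(e)$.
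3. If the table of words is not observed, then $\Pr(a=e\,|\,O_1,\dots,O_s)=2^{-s}\Lambda(e)$. In particular, $\Lambda(e)$ has mean $1$ for a uniform word $e$.
4. The variable $\log\Lambda(a)$ has nonnegative mean and variance at most $s$.

For the last fact, the mean of each summand is a mutual information. Its second moment is at most $1$, since

$$u\log^2(2u)+(1-u)\log^2(2-2u)\le\log^22+2/e^2<1\qquad(0\le u\le 1).$$

The next lemma shows that a sensitivity $\varepsilon$ can be raised to order $\sqrt\varepsilon$ at the cost of a factor of order $1/\varepsilon$ in length.

**Lemma 1** *Let $s$ be a positive integer. If a code of length $n$ has sensitivity at least $1200/s$, then some code of length $ns$ has sensitivity at least $10^{-6}/\sqrt s$ at the same angle.*

**Proof.** We concatenate with two groups, and take the group as the new bit. Write $\Lambda=\Lambda(a)$ and $\Lambda'=\Lambda'(a)$. We shall choose $M$ so that it often lies between these two numbers.

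*Step 1: the likelihoods often differ by a large factor.* We have $\log(\Lambda/\Lambda')=\sum_kD_k$, where

$$D_k=\log p(a_k|O_k)-\log p(a_k|O'_k).$$

The $D_k$ are independent and symmetric, and $|D_k|\ge|p_k-p'_k|$. The sum $\sum_k(p_k-p_k')^2$ has mean at least $1200$ and variance at most its mean. By Chebyshev's inequality, $\sum_kD_k^2\ge600$ with probability at least $1/2$.

Given the absolute values of the $D_k$, their signs are independent and uniform. The Paley–Zygmund inequality then gives $\sum_kD_k\ge\frac12(\sum_kD_k^2)^{1/2}$ with conditional probability at least $3/32$. Since $\sqrt{600}/2>16\log2$,

$$\Pr(\Lambda\ge2^{16}\Lambda')\ge3/64.\tag{8}$$

*Step 2: the choice of $M$.* Put

$$V=2^{-s}\sum_e\Lambda'(e)\,\mathbf 1\{\Lambda'(e)\le\Lambda'\}.$$

By fact 3, $V$ is the conditional distribution function of $\Lambda'$ given $O_1',\dots,O_s'$, evaluated at $\Lambda'$. Hence $\Pr(V<1/128)\le1/128$. Also $V\le\Lambda'$.

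Let $\Omega$ be the event

$$\Lambda\ge2^{16}\Lambda',\qquad V\ge1/128,\qquad|\log\Lambda'-\mathrm E\log\Lambda'|\le12\sqrt s.$$

By (8) and fact 4, its probability is at least $3/64-1/128-1/144\ge1/32$. It depends only on the $s$ triples, whose distribution does not involve $M$.

On $\Omega$, the unique power of two in $[2^{10}\Lambda',2^{11}\Lambda')$ is at least $8$, and it takes at most $40\sqrt s$ values. So there is a fixed integer $M$ such that the event

$$\Omega_M=\Omega\cap\{2^{10}\Lambda'\le M<2^{11}\Lambda'\}$$

has probability at least $1/(1280\sqrt s)$. We use this $M$.

*Step 3: the posteriors differ on $\Omega_M$.* Condition on triples in $\Omega_M$. Let $S_0$ be the sum of $\Lambda(e)$ over the $M-1$ unsent words of the true group, and let $S_1$ be the sum over the $M$ words of the other group. Define $S_0',S_1'$ likewise. The two posterior probabilities of the true group are

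$$\Pi=\frac{\Lambda+S_0}{\Lambda+S_0+S_1},\qquad\Pi'=\frac{\Lambda'+S'_0}{\Lambda'+S'_0+S'_1}.$$

We estimate three conditional probabilities.

- Markov's inequality gives $\Pr(S_1>8M)\le1/8$.
- Symmetry gives $\Pr(S_1'\ge S_0')\ge1/2$, since $S_1'$ has one more nonnegative term than $S_0'$.
- Discard from $S_1'$ the terms that exceed $\Lambda'$. Each truncated term has mean $V$ and variance at most $V\Lambda'$. With $u=MV/\Lambda'\ge8$, Chebyshev's inequality gives $\Pr(S_1'<\Lambda')\le u/(u-1)^2<1/6$.

Thus, with conditional probability at least $1/2-1/8-1/6>1/5$, we have both $S_1\le8M$ and $S_1'\ge\max\{S_0',\Lambda'\}$. Since $\Lambda\ge32M$ on $\Omega_M$, this implies $\Pi\ge4/5$ and $\Pi'\le2/3$. The new sensitivity is therefore at least

$$\Big(\frac2{15}\Big)^2\cdot\frac15\cdot\frac1{1280\sqrt s}\ge\frac{10^{-6}}{\sqrt s}.\qquad∎$$

Intuitively, the new bit can be decoded when the total evidence $\log\Lambda$ exceeds $\log M$, so concatenation acts like a majority gate. Mossel and O'Donnell [2003] composed majority gates of varying sizes to obtain monotone Boolean functions of nearly maximal noise sensitivity. We follow their idea. Lemma 1 is what allows the composition to be carried out by an exact posterior under Gaussian noise.

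Let $\nabla p$ denote the gradient of $p$ with respect to the observed vector.

**Lemma 2** *For every $n\ge1$ there is a code of length at most $n$ with*

$$\mathrm E\|\nabla p\|\ge\frac{c\,n^{1/4}}{(\log2n)^C}.\tag{9}$$

**Proof.** Fix $\phi$, and start from the code $v=b$ of length one. Expansion in Hermite polynomials shows that its sensitivity is at least

$$2(1-\cos\phi)\,\mathrm{Var}(p\,|\,b=1)\ge c_0\phi^2$$

for an absolute constant $c_0\in(0,1]$. Put

$$K=1.2\times10^9,\qquad s_0=\lceil1200/(c_0\phi^2)\rceil,\qquad s_{l+1}=\lceil K\sqrt{s_l}\,\rceil.$$

After $l$ applications of Lemma 1, the length is $s_0\cdots s_{l-1}$ and the sensitivity is at least $1200/s_l$. By induction, $s_l\le4K^2s_0^{2^{-l}}$.

Take $L=\lceil\log_2\log_2s_0\rceil$ steps. Then $s_L\le8K^2$, so the sensitivity is at least an absolute constant $c_1$. The length is at most

$$(4K^2)^Ls_0^2\le C\phi^{-4}\big(\log(3/\phi)\big)^C.\tag{10}$$

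We now use Gaussian interpolation (see Pisier [1986]). Along the path $Z\cos\tau+Z'\sin\tau$, $0\le\tau\le\phi$, the position and the velocity are independent standard normal vectors. Integrating the derivative of $p$ along this path gives

$$c_1\le\mathrm E(p-p')^2\le\mathrm E|p-p'|\le\phi\,\mathrm E\|\nabla p\|.$$

For large $n$, take $\phi=n^{-1/4}(\log2n)^{C'}$, where the absolute constant $C'$ is large enough that (10) is at most $n$. This gives (9). For the finitely many remaining $n$, use the code of length one and decrease $c$. ∎

One more concatenation turns this gradient into a displacement of the posterior mean, with the correct dependence on $N$.

**Lemma 3** *For every $n\ge1$ and $N\ge2$ there is a joint distribution of a uniform index $J\in\{1,\dots,N\}$ and a sign vector $v$ of length at most $n$ such that, for $Y=v+Z$,*

$$\mathrm E\big\|\mathrm E[v|J,Y]-\mathrm E[v|Y]\big\|\ge\frac{c\min\{\sqrt n,\ n^{1/4}\sqrt{\log N}\}}{(\log2n)^C}.\tag{11}$$

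**Proof.** Put $s=\min\{n,\lfloor\log_2N\rfloor^2\}$. Take the code of Lemma 2 of length at most $\lfloor n/s\rfloor$, and concatenate it with $N$ groups of $M$ words.

*Step 1: the choice of $M$.* Consider a single group of $M$ words with only $s-1$ coordinates. Let $\gamma(M)$ be the expected posterior probability of the sent entry. Equivalently, $\gamma(M)$ is the expected sum of the squared posterior probabilities. In this step, $\Lambda=\Lambda(a)$ is formed from these $s-1$ coordinates, and $\mu=\mathrm E\log\Lambda$. By fact 4, $|\log\Lambda-\mu|\le3\sqrt s$ with probability at least $8/9$.

The likelihoods of the unsent words have total conditional mean $M-1$. Hence

$$1-\gamma(M)\le1/9+Me^{-\mu+3\sqrt s}.$$

Next let $\bar\Lambda$ be the average of $\Lambda(e)$ over the table. It is the density of the table and the observations relative to the product of their marginal distributions, so $\mathrm E[1/\bar\Lambda]=1$. The sent entry has posterior probability $\Lambda/(M\bar\Lambda)$. Hence

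$$\gamma(M)\le1/9+e^{\mu+3\sqrt s}/M.$$

It follows that $\gamma(M)\ge5/6$ if $M=1$ or $\log M\le\mu-6\sqrt s$, and that $\gamma(M)\le1/6$ if $\log M\ge\mu+6\sqrt s$. Along the sequence $1,N,N^2,\dots$, this fall takes at most $12\sqrt s/\log N+2<20$ steps. We may therefore choose $M$ with

$$\gamma(M)-\gamma(NM)\ge1/30.\tag{12}$$

*Step 2: the index is informative about each coordinate.* Fix $k$. Let $W$ consist of the table of words and all $O_l$ with $l\ne k$. Put

$$\pi=\Pr(a_k=1|W),\qquad\pi_J=\Pr(a_k=1|J,W).$$

The $k$-th column of the table consists of independent uniform signs, and it is independent of the posterior weights computed from the other columns. Hence $\mathrm E(2\pi_J-1)^2=\gamma(M)$ and $\mathrm E(2\pi-1)^2=\gamma(NM)$. Since $\pi=\mathrm E[\pi_J|W]$, inequality (12) gives

$$\mathrm E|\pi_J-\pi|\ge\mathrm E(\pi_J-\pi)^2\ge1/120.\tag{13}$$

*Step 3: the displacement of each block.* Write $p=p(+1|O_k)$ and $v_\pm=\mathrm E[v_k|O_k,a_k=\pm1]$. Differentiating Bayes' formula gives

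$$\nabla p=p(1-p)(v_+-v_-).$$

Put $h(u)=pu+(1-p)(1-u)$, so that $h\le1$ on $[0,1]$. Given $a_k$, the pair $(v_k,O_k)$ is independent of $(J,W)$. Therefore

$$\begin{aligned}
\Delta_k&:=\mathrm E[v_k|J,W,O_k]-\mathrm E[v_k|W,O_k]\\
&=\Big(\frac{p\pi_J}{h(\pi_J)}-\frac{p\pi}{h(\pi)}\Big)(v_+-v_-)=\frac{\pi_J-\pi}{h(\pi_J)h(\pi)}\,\nabla p.
\end{aligned}$$

Given $O_k$, the pair $(J,W)$ has density $2h(\pi_J)$ relative to its marginal distribution. With (13), this gives

$$\mathrm E\|\Delta_k\|\ge2\,\mathrm E|\pi_J-\pi|\;\mathrm E\|\nabla p\|\ge\mathrm E\|\nabla p\|/60.$$

The norm of $(\Delta_1,\dots,\Delta_s)$ is at least $s^{-1/2}\sum_k\|\Delta_k\|$. By Lemma 2, its expectation is at least $c\,(ns)^{1/4}/(\log2n)^C$, which has the order required in (11).

Finally, fix the public tables at a value for which the conditional expectation is at least this average. ∎

## 5 THE LIMIT OF MODEL SELECTION

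We can now evaluate the minimax regret (3). Put

$$\psi=\frac1{\sqrt t}\min\big\{\sqrt m,\ m^{1/4}\sqrt{\log N}\big\}.$$

**Theorem 2** *For all $4\le m\le t$ and $N\ge2$, the minimax regrets of Problems C and S over the parameter set (2) satisfy*

$$\frac{c\,\psi}{(\log m)^C}\le R_C\le C\psi,\qquad\frac{c\,\rho\psi}{(\log m)^C}\le R_S\le C\rho\psi.\tag{14}$$

*The lower bound for $R_C$ holds even if every machine outputs a single stochastic neuron.*

**Proof of the upper bounds.** Let $P_0$ be the distribution with $w=0$. In both problems,

$$\chi^2(P_0\|P)=e^{\|w\|^2}-1\le2\rho^2,$$

so (A1) holds with $\kappa=2m/t$. No additional data are needed to draw the dummies.

In Problem C, (A2) holds with $B=1/8$. In Problem S, put $e_j=\|f_j-w\|^2\in[0,4\rho^2]$, and let bars denote averages under $\alpha$. Then

$$\bar\ell-\ell_j=\bar e-e_j+2\langle\eta,f_j-\bar f\rangle.$$

Jensen's inequality, the Gaussian moment generating function and Hoeffding's lemma bound the left side of (A2) by $(8\rho^2+2\rho^4)\lambda^2$. So we may take $B=10\rho^2$.

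Theorem 1 now gives the bounds corresponding to the second entry of the minimum in $\psi$. Those corresponding to the first entry hold for every criterion. Indeed, in Problem C every error probability is within $\rho/2$ of $1/2$, and in Problem S any two predictive losses differ by at most $4\rho^2$.

**Proof of the lower bounds.** Take $(J,v)$ from Lemma 3 with $n=\lfloor m/4\rfloor$. Pad $v$ with zeros to length $m-1$, and use the prior

$$w=(\rho/2,\ v/\sqrt t).$$

Then $\|v\|/\sqrt t\le\rho/2$ and $\|w\|\le\rho/\sqrt2$.

The vectors $y_ix_i$ in Problem C, and $y_i$ in Problem S, are independent with distribution $\mathcal N(w,I)$. Their sum is a sufficient statistic. After division by $\sqrt t$, its informative coordinates are exactly $Y=v+Z$.

Define the following functions of the sample:

$$\bar w=\mathrm E[w|\xi^t],\qquad\bar w_j=\mathrm E[w|\xi^t,J=j],\qquad u_j=\frac{\bar w_j-\bar w}{\|\bar w_j-\bar w\|}.$$

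If $\bar w_j=\bar w$, let $u_j$ be the second coordinate vector. In all cases the first coordinate of $u_j$ is zero. Put $X_j=\langle u_j,w-\bar w\rangle$, so that $|X_j|\le\rho$. By Lemma 3,

$$\delta:=\mathrm EX_J=\mathrm E\|\bar w_J-\bar w\|\ge\frac{c\,\psi}{(\log m)^C}.\tag{15}$$

On the other hand, $\mathrm E[X_j|\xi^t]=0$ for each $j$. Every criterion therefore satisfies

$$\mathrm EX_{\hat\jmath}=0.\tag{16}$$

Given $w$, the index $J$ is independent of the sample, so the lowest learning curve is no higher than that of $A_J$. Consequently, the maximal regret over $w$ is at least the prior average of the loss of $A_{\hat\jmath}$ minus the loss of $A_J$. It remains to construct machines whose losses are governed by the $X_j$.

*Problem S.* Let $A_j$ output $\bar w+\rho u_j/4$, which has norm at most $\rho$. Its predictive loss is

$$m+\|\bar w-w\|^2+\frac{\rho^2}{16}-\frac\rho2X_j.$$

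By (15) and (16), every criterion has maximal regret at least $\rho\delta/2$.

*Problem C.* Let $\omega_j$ be the vector $u_j$ with its first coordinate replaced by $-2\langle u_j,\bar w\rangle/\rho$. Then $\|\omega_j\|\le\sqrt2$ and $\langle\omega_j,w\rangle=X_j$. Let $A_j$ output the neuron

$$f_j(x)=\operatorname{clip}\big(\langle\omega_j,x\rangle/T\big),$$

where clip denotes truncation to $[-1,1]$ and $T>1$ is chosen below. Its error probability is $\frac12-\frac1{2T}\Psi_j(X_j)$, where

$$\Psi_j(u)=T\,\mathrm E\operatorname{clip}\big((u+\|\omega_j\|Z_1)/T\big)$$

and the expectation is over a standard normal variable $Z_1$ only.

We have $\Psi_j(0)=0$ and $\Psi_j'(u)=\Pr(|u+\|\omega_j\|Z_1|<T)$. For $|u|\le\rho\le1$, it follows that

$$|\Psi_j(u)-u|\le2\rho\,e^{-(T-1)^2/4}.$$

By (15), $\delta/\rho\ge c\,m^{-1/4}(\log m)^{-C}$. Hence some $T\le C\sqrt{\log m}$ makes this error at most $\delta/4$. By (15) and (16), every criterion has maximal regret at least

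$$\frac{\delta-2(\delta/4)}{2T}=\frac{\delta}{4T}.$$

This completes the proof. ∎

Two cases show the meaning of the theorem. Take $N=2$ and ignore logarithmic factors.

When $m=t$, the two classes have means $\pm w$ with $\|w\|\le1$. Two classifiers fixed in advance can be compared with regret of order $t^{-1/2}$. For two classifiers trained on the sample, the minimax regret is $t^{-1/4}$. The lower bound applies to all information criteria, bootstrap methods and forms of cross-validation, whenever they return one of the networks trained on the full sample.

When $m$ is fixed and $t$ grows, Problem S is a regular and faithful model, considered on a shrinking neighborhood. The complexity term of NIC for this model is $\operatorname{tr}GQ^{-1}/t=2m/t$, where $G$ and $Q$ are the covariance of the gradient and the Hessian of the loss. Selection between fixed networks costs at most order $m^{1/2}/t$, whereas selection between arbitrary machines costs $m^{3/4}/t$. For large $m$, the price is thus a vanishing fraction of the complexity term, but that fraction decreases only as $m^{-1/4}$.

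## 6 CONCLUSIONS

We have determined, up to powers of $\log m$, how well a criterion can select among arbitrary machines trained on the same sample in two Gaussian problems. For two machines, using the sample both to train and to select multiplies the classical price by the fourth root of the dimension. The criterion attaining this rate needs neither a hierarchy of models nor any regularity of the training algorithms.

The machines in the lower bound are built from posterior means, and we do not claim the same lower bound for minimizers of the empirical loss. In Problem C the input distribution depends on $w$, so the proof does not cover a criterion that knows this distribution. The bound also concerns selection only, and not the construction of a new network from the candidates. These variants, and the logarithmic gap, are left for future work.
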